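# Beyond the Generative Exponent: Learning Index Models from Heavy-Tailed Inputs

Claude

*Autonomous unpublished manuscript*

*Preprint, January 2027*

**Abstract.** Single- and multi-index models are a standard test case for feature learning. With Gaussian inputs in dimension $d$, efficient recovery of the hidden directions takes about $d^{k/2}$ samples, where the generative exponent $k$ of the link can be arbitrarily large. It has been unclear whether this law persists for other inputs with independent coordinates. We answer this question for symmetric coordinates with power-law tails of index $\nu$. For generic index spaces, a spectral method learns multi-index models from $\widetilde O(d^{\max(1,\nu/2)})$ samples, whatever their generative exponent. For smooth noisy single-index models with $k\ge3$ and $\nu>2$, we determine the exact sample exponent,

$$1+\frac{k-2}{2}\min\Big\{1,\frac{\nu-2}{k-\ell}\Big\},$$

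where $\ell=2$ for even links and $\ell=1$ otherwise. Polynomial-time algorithms attain it, and a low-degree lower bound for estimation matches it. The Gaussian law therefore holds exactly when $\nu\ge k$ for even links, and when $\nu\ge k+1$ for all others.

**Keywords:** Index models · Generative exponent · Heavy-tailed inputs · Low-degree lower bounds · Universality

## 1 INTRODUCTION

In an index model, the label depends on an input $x\in\mathbb R^d$ only through a few unknown linear projections (Bruna and Hsu, 2025). For Gaussian inputs, the cost of finding these projections is well understood. Online gradient descent is governed by the information exponent (Ben Arous et al., 2021). Over statistical query and low-degree algorithms, the optimal single-index sample size is of order $d^{\max(1,k/2)}$, where $k$ is the generative exponent (Damian et al., 2024). Multi-index models obey the same low-degree law, with $k$ replaced by the generative leap (Damian et al., 2025).

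Joshi et al. (2025) ask what role the Gaussian assumption plays in this theory. They give an answer for rotation-invariant inputs, which Latourelle-Vigeant and Misiakiewicz (2026) extend to multi-index models. A rotation-invariant law with independent coordinates is Gaussian, so these results cover no other product distribution. Guarantees are also available for perturbations of the Gaussian setting (Zweig et al., 2023) and for log-concave inputs (Diakonikolas et al., 2026). Learning can become easier when the covariance is aligned with the hidden direction (Mousavi-Hosseini et al., 2023). Closest to our mechanism, Cornacchia et al. (2025) show that a random shift of the Gaussian mean makes single-index models easy.

For centered, isotropic inputs with independent coordinates, the central limit theorem suggests that nothing should change, since every delocalized projection is asymptotically Gaussian. However, a learner who sees $d^{k/2}$ samples also sees events of polynomially small probability, which that theorem does not describe. To our knowledge, the effect of these events on the sample exponent has not been determined.

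**Contributions.** We show how the tail index $\nu$ of the input coordinates controls the sample complexity of efficient learning.

- For multi-index models with generic index spaces, $\widetilde O(d^{\max(1,\nu/2)})$ samples suffice. The exponent does not depend on the link. It is below the Gaussian exponent whenever the generative leap exceeds $\max(2,\nu)$.
- For single-index models, we give polynomial-time algorithms with the exponent stated in the abstract. For non-even links and $2<\nu<k+1$, it is strictly smaller than both $k/2$ and $\nu/2$.
- We prove a matching lower bound for every link in our single-index class and every $\nu>2$. It applies to estimators of degree $d^{\Omega(1)}$ in arbitrary features of the individual samples.

The appendices contain all proofs.

## 2 INDEX MODELS WITH POWER-LAW INPUTS

We first define the model, and then describe a sample that contains one unusually large coordinate.

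### 2.1 Design and Index Space

Limits are taken as $d\to\infty$. The coordinate law, the index dimension $r$ and the conditional law of the label are fixed.

**Assumption 1 (Power-law design).** The coordinates of $x$ are independent copies of a symmetric variable $\xi$ with $\mathbb P(|\xi|>t)\sim c_\xi t^{-\nu}$ as $t\to\infty$, where $c_\xi,\nu>0$. If $\nu>2$, then $\mathbb E\xi^2=1$.

**Assumption 2 (Delocalized index space).** The matrix $U\in\mathbb R^{d\times r}$ satisfies $U^\top U=dI_r$. The empirical distribution of its rows $u_1,\dots,u_d$ converges in 2-Wasserstein distance to a law $\mu$.

Assumption 1 includes Student, symmetric Pareto and non-Gaussian symmetric stable laws. Assumption 2 holds in probability for a uniformly random orthogonal frame, with $\mu=\mathcal N(0,I_r)$. It also holds in probability for a uniformly random sign vector when $r=1$. Our upper bounds extend to these random choices by passing to almost surely convergent subsequences.

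We observe $n$ independent copies $(x^s,y^s)$ of

$$y\sim \mathsf P(\cdot\mid z),\qquad z=\frac{U^\top x}{b},\qquad b=\begin{cases}\sqrt d,&\nu>2,\\ \sqrt{d\log d},&\nu=2,\\ d^{1/\nu},&\nu<2.\end{cases}$$

We call $\mathsf P$ the link. The goal is to estimate the projector $\Pi=UU^\top/d$.

### 2.2 Conditioning on One Large Coordinate

Large values of heavy-tailed sums are typically produced by a single summand (Foss et al., 2013). Here the learner can see which summand it is.

**Proposition 1 (Bulk and one large coordinate).** *Suppose Assumptions 1 and 2 hold.*

*(i) The vector $z^{S}=b^{-1}\sum_{i\notin S}x_iu_i$ converges in bounded-Lipschitz distance to a vector $Z$, uniformly over sets $S$ of bounded size. The law of $Z$ is $\mathcal N(0,I_r)$ for $\nu>2$, $\mathcal N(0,c_\xi I_r)$ for $\nu=2$, and symmetric $\nu$-stable for $\nu<2$. Its density has integrable first and second derivatives and a nowhere vanishing Fourier transform.*

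*(ii) Fix $\lambda\ne0$ and let $I$ be uniform on $[d]$. Conditionally on $x_I/(\lambda b)>1$, the index $z$ converges in law to $\lambda Tu+Z$. Here $T,u,Z$ are independent, $u\sim\mu$, and $\mathbb P(T>t)=t^{-\nu}$ for $t\ge1$.*

A large value of $x_i$ thus shifts the link in the direction $u_i$. Each coordinate supplies such a shift with probability of order $b^{-\nu}$.

## 3 MULTI-INDEX MODELS

### 3.1 A Link-Independent Sample Exponent

**Assumption 3 (Identifiable link).** For a given measurable map $\psi$ from labels to the unit ball of $\mathbb R^L$, the function $g(z)=\mathbb E[\psi(y)\mid z]$ is continuous almost everywhere. It has no invariant direction: there is no $v\neq0$ such that $g(\cdot+tv)=g$ almost everywhere for all $t\in\mathbb R$.

The continuity condition allows arbitrary Boolean functions of finitely many halfspaces. The second condition says that all $r$ directions matter. For binary labels, one can take $\psi(y)=y$.

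**Estimator.** Fix $\lambda\ne0$ and $0<\kappa<\min(1,|\lambda|)$. Separate the large and moderate coordinates by

$$\chi_i(x)=\mathbf 1\{x_i/(\lambda b)>1\},\qquad f_j(x)=x_j\mathbf 1\{|x_j|\le\kappa b\}.$$

Let $\widehat\Pi$ be the projector onto the top $r$ right singular vectors of

$$\sum_{s=1}^n\big(\chi(x^s)\otimes\psi(y^s)\big)f(x^s)^\top\in\mathbb R^{dL\times d}.\tag{3.1}$$

Its signal is described by

$$\bar g(t)=\mathbb Eg(t+Z),\qquad h_\lambda(u)=\mathbb E\nabla\bar g(\lambda Tu)\in\mathbb R^{L\times r},\qquad\Sigma_\lambda=\int h_\lambda^\top h_\lambda\,\mathrm d\mu.$$

**Theorem 2 (Multi-index recovery).** *Suppose Assumptions 1–3 hold and $\Sigma_\lambda$ is positive definite. For every $\varepsilon>0$ and every sufficiently small fixed $\kappa$, the choice $n=\lceil b^\nu\log^3d\rceil$ gives*

$$\mathbb P\big(\|\widehat\Pi-\Pi\|_{\rm op}\le\varepsilon\big)\longrightarrow1.$$

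*In particular, $\widetilde O(d^{\max(1,\nu/2)})$ samples suffice.*

The $i$th block of rows in (3.1) estimates a gradient of the link shifted along $u_i$. It uses only about $\log^3d$ samples, far too few to estimate a vector in $\mathbb R^d$. The signals of the $d$ blocks share the same row space, however, and the singular value decomposition pools them. The matrix $\Sigma_\lambda$ is a version of the gradient outer product used in dimension reduction (Hristache et al., 2001).

### 3.2 Nondegeneracy

For generic index spaces, the condition on $\Sigma_\lambda$ is automatic.

**Proposition 3 (Positivity of $\Sigma_\lambda$).** *Under Assumptions 1–3:*

*(i) If $\mu$ has full support, then $\Sigma_\lambda\succ0$ for every $\lambda\ne0$.*

*(ii) If $r=1$, then $\Sigma_\lambda>0$ for some $\lambda\ne0$, whatever $\mu$ is.*

For a uniformly random index space, the threshold $\lambda=1$ therefore works for every link satisfying Assumption 3.

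## 4 SINGLE-INDEX MODELS

We now take $r=1$ and $\nu>2$, and write $w=U/\sqrt d$, so that $z=\langle w,x\rangle$. Let $G\sim\mathcal N(0,1)$.

**Assumption 4 (Smooth noisy link).** There are a probability measure $\pi$ and a constant $c_0\in(0,1)$ such that $\mathsf P(\mathrm dy\mid z)=p_z(y)\pi(\mathrm dy)$ with $p_z\ge c_0$. The map $z\mapsto p_z\in L^2(\pi)$ is bounded and has bounded derivatives of every order. Its generative exponent

$$k=\min\{m\ge1:\mathbb E[\mathrm{He}_m(G)\,p_G]\ne0\}=\min\{m\ge1:\mathbb Ep_G^{(m)}\ne0\}$$

is finite and at least $3$.

This is the exponent of Damian et al. (2024), and $k\ge3$ is the range in which the Gaussian sample size is superlinear. The regularity conditions hold for binary labels with $|\mathbb E[y\mid z]|\le1/2$ whenever $\mathbb E[y\mid z]$ has bounded derivatives. Taking a small multiple of $g_k(z)=\mathrm{He}_k(\sqrt2z)e^{-z^2/2}$ gives exponent $k$. A small multiple of $g_k+g_{k+1}$ gives a non-even example with the same exponent.

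Set $\ell=2$ if $p_z=p_{-z}$ for all $z$, and $\ell=1$ otherwise. Define

$$\beta=\min\Big\{1,\frac{\nu-2}{k-\ell}\Big\},\qquad\gamma=1+\frac{\beta(k-2)}2.\tag{4.1}$$

**Theorem 4 (Upper bound).** *Suppose Assumptions 1, 2 and 4 hold with $r=1$ and $\nu>2$. For all $\delta,\varepsilon>0$, a polynomial-time algorithm using $O(d^{\gamma+\delta})$ samples returns a unit vector $\widehat w$ with*

$$\mathbb P\big(|\langle\widehat w,w\rangle|\ge1-\varepsilon\big)\longrightarrow1.$$

The algorithm uses at most two label transformations and two thresholds. These may depend on the link, the coordinate law and $\mu$, but not on $w$.

For the converse, polynomials in the raw inputs are unsuitable because they need not be integrable. We use a notion of degree that counts samples, as in Brennan et al. (2021).

**Definition 5 (Sample degree).** A statistic has sample degree at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ of the pairs $(x^s,y^s)$.

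This class contains all degree-$D$ polynomials in arbitrary bounded features of individual samples, including the truncations in (3.1).

**Theorem 6 (Matching lower bound).** *Suppose Assumptions 1 and 4 hold with $\nu>2$. Let $w=u/\sqrt d$, where $u$ is uniform on $\{\pm1\}^d$. For every $\delta>0$ there is $\eta>0$ such that, if $n\le d^{\gamma-\delta}$, then*

$$\inf_F\ \mathbb E(F-u_1u_2)^2\longrightarrow1,$$

*where $F$ ranges over statistics of sample degree at most $d^\eta$.*

By symmetry, no off-diagonal entry of $uu^\top$ can be estimated asymptotically better than by zero in this class. As with the Gaussian lower bounds, the theorem concerns a restricted class of algorithms. It is evidence of hardness for general polynomial-time algorithms, and does not prove such hardness.

The proof adapts the cumulant method of Schramm and Wein (2022). The cumulants are indexed by hypergraphs that satisfy a parity constraint and a connectivity constraint. The parameter $\beta$ is the weight with which we combine the two.

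## 5 COMPARISON WITH GAUSSIAN INPUTS

For $\nu>2$, the inputs are centered and isotropic, and the index converges to a standard Gaussian. The sample exponent can nevertheless differ from $k/2$. The following statement is immediate from (4.1).

**Corollary 7 (Universality threshold).** *The exponent identified by Theorems 4 and 6 equals $k/2$ if and only if $\nu\ge k+2-\ell$. For fixed $\nu>2$, its maximum over links is $\nu/2$, attained by every even link with $k\ge\nu$.*

In particular, the link-independent exponent of Theorem 2 cannot be improved within the low-degree class when $\nu>2$.

**Table 1:** Single-index sample exponents for $k\ge3$.

| Link | Tail index | Exponent | Algorithm |
|---|---|---|---|
| Even | $2<\nu<k$ | $\nu/2$ | Spectral method (3.1) |
| Even | $\nu\ge k$ | $k/2$ | Tensor unfolding |
| Not even | $2<\nu<k+1$ | $1+\frac{(\nu-2)(k-2)}{2(k-1)}$ | Tail initialization, then tensor iteration |
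| Not even | $\nu\ge k+1$ | $k/2$ | Tensor unfolding |

The third row combines two sources of information. For a non-even link, large coordinates give an estimate whose squared overlap with $w$ is of order $nd^{-\nu/2}$. Tensor iteration amplifies a squared overlap $\rho$ once $n\gg d\rho^{-(k-2)}$, as in tensor PCA with side information (Montanari and Richard, 2014). Balancing the two expressions gives the exponent in the table. For example, with $k=4$ and standardized Student-$t_3$ inputs, the Gaussian exponent $2$ becomes $3/2$ for even links and $4/3$ for the others.

The gap can be arbitrarily large. The noisy parity of $r$ orthogonal halfspaces has generative leap $r$, so its Gaussian low-degree threshold is $d^{r/2}$ (Damian et al., 2025). For a random index space and every fixed $r$, Theorem 2 recovers it from $\widetilde O(d^{3/2})$ samples with Student-$t_3$ coordinates, and from $\widetilde O(d)$ samples with Cauchy coordinates.

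## CONCLUSION

For symmetric inputs with independent power-law coordinates, the single-index sample exponent is determined by the generative exponent, the tail index and the parity of the link. The tail index also bounds the sample exponent of every identifiable multi-index model with a generic index space. We have not determined the exact exponent of each multi-index link, and our lower bound requires a smooth noisy link. Skewed coordinates and the behavior of gradient descent remain to be studied.

## References

- G. Ben Arous, R. Gheissari, and A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22.
- M. Brennan, G. Bressler, S. Hopkins, J. Li, and T. Schramm (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
- J. Bruna and D. Hsu (2025). Survey on algorithms for multi-index models. arXiv:2504.05426.
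- E. Cornacchia, D. Mikulincer, and E. Mossel (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
- A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- A. Damian, J. D. Lee, and J. Bruna (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
- I. Diakonikolas, D. M. Kane, and M. Ma (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
- S. Foss, D. Korshunov, and S. Zachary (2013). *An Introduction to Heavy-Tailed and Subexponential Distributions*. Springer.
- M. Hristache, A. Juditsky, J. Polzehl, and V. Spokoiny (2001). Structure adaptive approach for dimension reduction. *Annals of Statistics* 29.
- N. Joshi, H. Koubbi, T. Misiakiewicz, and N. Srebro (2025). Learning single-index models via harmonic decomposition. arXiv:2506.09887.
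- H. Latourelle-Vigeant and T. Misiakiewicz (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
- A. Lytova and L. Pastur (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Annals of Probability* 37.
- A. Montanari and E. Richard (2014). A statistical model for tensor PCA. *NeurIPS*.
- A. Mousavi-Hosseini, D. Wu, T. Suzuki, and M. A. Erdogdu (2023). Gradient-based feature learning under structured data. *NeurIPS*.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- E. J. G. Pitman (1968). On the behaviour of the characteristic function of a probability distribution in the neighbourhood of the origin. *Journal of the Australian Mathematical Society* 8.
- G. Samorodnitsky and M. S. Taqqu (1994). *Stable Non-Gaussian Random Processes*. Chapman & Hall.
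- T. Schramm and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics* 50.
- Y. Sohn and A. S. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- J. A. Tropp (2016). The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*.
- A. Zweig, L. Pillaud-Vivien, and J. Bruna (2023). On single-index models beyond Gaussian data. *NeurIPS*.

# Appendix

## Notation and Standard Tools

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$, and those hidden in $\lesssim$, do not depend on $d$ or $n$. We write $\sigma_i=\operatorname{sign}(x_i)$, using a fair coin when $x_i=0$. These are independent uniform signs, independent of the magnitudes $|x_i|$. For a sign vector, $\sigma^S=\prod_{i\in S}\sigma_i$.

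**Finite differences.** Let $R_i$ be independent and uniform on $[-1,1]$. Iterating the identity $\frac12[F(t+a)-F(t-a)]=a\,\mathbb EF'(t+aR_1)$ gives

$$\mathbb E_{(\sigma_i)_{i\in S}}\Big[\sigma^SF\Big(\sum_ia_i\sigma_i\Big)\Big]=\Big(\prod_{i\in S}a_i\Big)\mathbb E_RF^{(|S|)}\Big(\sum_{i\in S}a_iR_i+\sum_{i\notin S}a_i\sigma_i\Big).\tag{T.1}$$

**Matrix sums** (Tropp, 2016). Let $X,X_1,\dots,X_n$ be i.i.d. random $d_1\times d_2$ matrices, and set $v=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$. Then

$$\mathbb E\Big\|\sum_s(X_s-\mathbb EX)\Big\|\lesssim\sqrt{nv\log(d_1+d_2)}+\log(d_1+d_2)\Big(\mathbb E\max_s\|X_s\|^2\Big)^{1/2}.\tag{T.2}$$

## A Proof of Proposition 1: Bulk and One Large Coordinate

*Step 1 (the limit law).* By Assumption 2, the values $\|u_i\|^2$ are uniformly integrable under the empirical laws. Hence $\max_i\|u_i\|=o(\sqrt d)=o(b)$ and $\int uu^\top\mathrm d\mu=I_r$.

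As $t\to0$, the quantity $1-\mathbb Ee^{it\xi}$ is equivalent to $t^2/2$ for $\nu>2$, to $c_\xi t^2\log(1/|t|)$ for $\nu=2$, and to $c|t|^\nu$ for $\nu<2$, with $c>0$ (Pitman, 1968). Summing over $t=\langle\omega,u_i\rangle/b$ shows that $-\log\mathbb Ee^{i\langle\omega,z\rangle}$ converges, respectively, to

$$\tfrac12\|\omega\|^2,\qquad\tfrac12c_\xi\|\omega\|^2,\qquad c\int|\langle\omega,u\rangle|^\nu\,\mu(\mathrm du).$$

For $\nu=2$ we used $\sum_i\langle\omega,u_i\rangle^2\big|\log|\langle\omega,u_i\rangle|\big|=o(d\log d)$, which follows from uniform integrability. The limiting characteristic function never vanishes. Finally, $z-z^S\to0$ in probability, uniformly over sets of bounded size.

*Step 2 (smoothness).* Only $\nu<2$ needs an argument. By the LePage representation (Samorodnitsky and Taqqu, 1994, Section 1.4), $Z$ has the law of $c'\sum_j\Gamma_j^{-1/\nu}G_jv_j$. Here $\Gamma_j$ are the arrival times of a unit Poisson process, and $G_j\sim\mathcal N(0,1)$ and $v_j\sim\mu$ are independent sequences.

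Group the $v_j$ into consecutive blocks of length $r$. For some $c''>0$, each block satisfies $\sum v_jv_j^\top\succeq c''I_r$ with positive probability. Let $N$ be the last index of the first such block. Given $(\Gamma_j,v_j)_j$, the series is Gaussian with covariance at least a constant times $\Gamma_N^{-2/\nu}I_r$. Its density therefore has order-$m$ derivatives of $L^1$ norm at most $C\Gamma_N^{m/\nu}$. Since $N$ has geometric tails and is independent of the arrival times, this bound has finite expectation.

*Step 3 (conditioning).* Given $x_I/(\lambda b)>1$, the variable $x_I/(\lambda b)$ converges in law to $T$. This conditioning changes neither the law of $I$ nor that of the other coordinates. Part (ii) now follows from $z=x_Iu_I/b+z^{\{I\}}$ and part (i). ∎

## B Proofs for Section 3: Multi-Index Models

Proposition 1 implies that

$$\|\nabla\bar g\|_\infty+\|\nabla^2\bar g\|_\infty\le C\|g\|_\infty.\tag{B.1}$$

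By Wiener's Tauberian theorem, the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1$. Hence $g\mapsto\bar g$ is injective on $L^\infty$.

### B.1 Proof of Theorem 2

Put $\theta=\mathbb P(\chi_i=1)\asymp b^{-\nu}$ and $V=\mathbb Ef_j^2$. Integrating the tail of $\xi$ shows that, for fixed $\kappa$,

$$dV/b^2\asymp1,\qquad d\theta\lesssim1.$$

Let $\widehat M$ be the matrix (3.1) multiplied by $b/(n\theta dV)$. Its mean $M[g]$ has blocks

$$M_{ij}[g]=\frac b{dV}\mathbb E[g(z)f_j\mid\chi_i=1]\in\mathbb R^L.$$

The diagonal blocks vanish because $\chi_if_i=0$. We compare $M[g]$ with the matrix $M^\circ[g]$ whose blocks are $d^{-1}h_\lambda(u_i)u_j$. Both are linear in $g$.

*Step 1 (smooth links).* Suppose first that $\|g\|_\infty\le1$ and that $\nabla g$ is bounded and Lipschitz. We have $\mathbb Ef_j=0$, and $x_j=f_j$ whenever $f_j\ne0$. For $i\ne j$, the fundamental theorem of calculus therefore gives

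$$dM_{ij}=\frac1V\mathbb E\Big[f_j^2\int_0^1\nabla g\Big(\frac{x_iu_i+tf_ju_j}b+z^{\{i,j\}}\Big)\mathrm dt\ \Big|\ \chi_i=1\Big]u_j.$$

We make three replacements in the matrix that multiplies $u_j$.

- Replacing $z^{\{i,j\}}$ by $Z$ costs $o(1)$, uniformly in $i,j$, and turns $\nabla g$ into $\nabla\bar g$.
- Removing $tf_ju_j/b$ then costs at most $C\min(1,\kappa\|u_j\|)$, by (B.1).
- Replacing $x_i/b$ by $\lambda T$ gives $h_\lambda(u_i)$. The error $e_i$ is bounded and tends to zero uniformly over bounded $u_i$, so $d^{-1}\sum_ie_i^2\to0$.

The diagonal blocks of $M^\circ$ contribute $O(1/d)$ to the squared Frobenius norm. Consequently,

$$\limsup_d\|M[g]-M^\circ[g]\|_F^2\le C\int\min(1,\kappa\|u\|)^2\|u\|^2\,\mu(\mathrm du)=:\zeta(\kappa)^2.\tag{B.2}$$

The constant depends on neither $g$ nor $\kappa$, and $\zeta(\kappa)\to0$ as $\kappa\to0$.

*Step 2 (general links).* Let $g_m=g*\mathcal N(0,I_r/m)$. Then $\|g_m\|_\infty\le1$ and $g_m\to g$ almost everywhere. Given $\chi_i=1$, the variables $(f_j/\sqrt V)_{j\ne i}$ are orthonormal. Bessel's inequality gives

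$$\|M[g-g_m]\|_F^2\le\frac{b^2}{dV}\cdot\frac1d\sum_i\mathbb E\big[\|(g-g_m)(z)\|^2\mid\chi_i=1\big].$$

The integrand is bounded and continuous almost everywhere, and $\lambda Tu+Z$ has a density. By Proposition 1(ii), the average converges to $\mathbb E\|(g-g_m)(\lambda Tu+Z)\|^2$. This limit tends to zero as $m\to\infty$.

Similarly, $\|M^\circ[g-g_m]\|_F^2$ converges to $\int\|h_\lambda[g-g_m]\|_F^2\,\mathrm d\mu$. This tends to zero by dominated convergence, since the density of $Z$ has an integrable gradient. Thus (B.2) holds for $g$.

*Step 3 (sampling error).* Let $X=b^{-1}(\chi\otimes\psi(y))f^\top$ and $N=\sum_j(\chi_j+f_j^2/b^2)$. The summands of $N$ are independent and lie in $[0,1]$, and $\mathbb EN\lesssim1$. Hence $\mathbb Ee^N\lesssim1$, and the same bound holds conditionally on $\chi_i=1$. Since $\|X\|\le N$, we get $\mathbb E\max_s\|X_s\|^2\lesssim\log^2n$.

For a unit vector $v\in\mathbb R^d$,

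$$\mathbb E\|Xv\|^2\le b^{-2}\sum_i\mathbb E[\chi_i\langle f,v\rangle^2]\le\theta\,dV/b^2\lesssim\theta.$$

For a unit vector $v=(v_i)\in(\mathbb R^L)^d$, Cauchy–Schwarz gives

$$\mathbb E\|X^\top v\|^2\le\sum_i\|v_i\|^2\,\mathbb E[\chi_iN^2]\lesssim\theta.$$

By (T.2) and $n\theta\asymp\log^3d$,

$$\mathbb E\|\widehat M-M\|\lesssim\sqrt{\frac{\log d}{n\theta}}+\frac{\log^2d}{n\theta}\longrightarrow0.$$

*Step 4 (perturbation).* We have

$$(M^\circ)^\top M^\circ=\frac U{\sqrt d}\Big(\frac1d\sum_ih_\lambda(u_i)^\top h_\lambda(u_i)\Big)\frac{U^\top}{\sqrt d},$$

and the middle factor converges to $\Sigma_\lambda$. For large $d$, the matrix $M^\circ$ thus has rank $r$ and right singular projector $\Pi$. Its $r$th singular value converges to $\lambda_{\min}(\Sigma_\lambda)^{1/2}$, which does not depend on $\kappa$. Wedin's perturbation bound gives

$$\|\widehat\Pi-\Pi\|\le C\lambda_{\min}(\Sigma_\lambda)^{-1/2}\big(\zeta(\kappa)+o_{\mathbb P}(1)\big).$$

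Taking $\kappa$ small proves the theorem. ∎

### B.2 Proof of Proposition 3

For $u,v\in\mathbb R^r$, a change of variable gives

$$h_\lambda(u)v=\nu|\lambda|^\nu\int_{|\lambda|}^\infty\partial_v\bar g\big(\operatorname{sign}(\lambda)tu\big)\,t^{-\nu-1}\,\mathrm dt.$$

If this vanishes for all $\lambda\ne0$, differentiating the integral shows that $\partial_v\bar g=0$ on the line $\mathbb Ru$.

In case (i), suppose $\Sigma_\lambda v=0$ with $v\ne0$. By continuity and full support, $h_\lambda(u)v=0$ for every $u$. Since $h_{\lambda'}(u)=h_\lambda(\lambda'u/\lambda)$, the same holds for every threshold. Hence $\partial_v\bar g\equiv0$.

In case (ii), suppose $\Sigma_\lambda=0$ for every $\lambda\ne0$. Choosing a nonzero $u$ in the support of $\mu$ gives the same conclusion with $v=1$.

In both cases $\bar g(\cdot+tv)=\bar g$ for all $t$. By injectivity, $v$ is an invariant direction of $g$, contrary to Assumption 3. ∎

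## C Proof of Theorem 4: The Upper Bound

Let $\psi=\operatorname{sign}(\mathbb Ep_G^{(k)})$ and $g(z)=\int\psi p_z\,\mathrm d\pi$. Then $g$ has bounded derivatives and $\mathbb Eg^{(k)}(G)>0$.

If $\ell=2$ and $\beta<1$, then $\gamma=\nu/2$, and the result follows from Theorem 2 and Proposition 3(ii). Appendix C.2 treats $\beta=1$. Appendix C.3 treats $\ell=1$ and $\beta<1$.

### C.1 The sign tensor

Let $\Phi(\sigma)$ be the $d\times d^{k-1}$ matrix whose entry $(i_1,(i_2,\dots,i_k))$ is $\sigma_{i_1}\cdots\sigma_{i_k}$ for distinct indices, and zero otherwise. Orthogonality of sign monomials gives

$$\mathbb E\langle\Phi,B\rangle^2\le k!\,\|B\|_F^2\qquad\text{for every }B.\tag{C.1}$$

Let $Q=\mathbb E[\psi(y)\Phi(\sigma)]$, and let $\widehat Q$ be its empirical version on a batch of $n$ samples.

**Lemma 8 (Population tensor).** *There is $c>0$ such that $\|Q-c\,w(w^{\otimes(k-1)})^\top\|_F\to0$.*

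*Proof.* By (T.1), an entry whose distinct indices form the set $S$ equals

$$\Big(\prod_{i\in S}w_i\Big)\mathbb E\Big[\prod_{i\in S}|x_i|\cdot g^{(k)}\Big(\sum_{i\in S}w_i|x_i|R_i+z^S\Big)\Big].$$

The function $g^{(k)}$ is bounded and Lipschitz, $\max_i|w_i|\to0$, and $\mathbb E\xi^2=1$. By Proposition 1, the expectation converges uniformly in $S$ to $c=(\mathbb E|\xi|)^k\,\mathbb Eg^{(k)}(G)$. The entries of $w^{\otimes k}$ with a repeated index have total squared mass at most $\binom k2\sum_iw_i^4\to0$. ∎

### C.2 Tensor unfolding

Here $\gamma=k/2$. We apply the unbalanced unfolding used by Damian et al. (2025) and Joshi et al. (2025) to the sign tensor. Take two independent estimates $\widehat Q,\widehat Q'$, each with $n=\lceil d^{k/2+\delta}\rceil$.

Let $B$ be a fixed matrix with $d^{k-1}$ rows and at most $d^{k-1}$ columns, and set $X=\psi(y)\Phi B$. By (C.1),

$$\|\mathbb EXX^\top\|\le k!\|B\|_F^2,\qquad\|\mathbb EX^\top X\|\le k!\,d\|B\|^2,\qquad\mathbb E\|\Phi B\|_F^2\le k!\,d\|B\|_F^2.$$

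A degree-$k$ polynomial in uniform signs satisfies $\|\cdot\|_{L^q}\le(q-1)^{k/2}\|\cdot\|_{L^2}$ for $q\ge2$ (O'Donnell, 2014, Chapter 9). Taking $q=\log n$ and using Minkowski's inequality gives $\mathbb E\max_s\|X_s\|^2\lesssim(\log n)^kd\|B\|_F^2$. Since $n\ge d$, (T.2) yields

$$\mathbb E\|(\widehat Q-Q)B\|\le(\log d)^C\,\frac{\|B\|_F+\sqrt d\,\|B\|}{\sqrt n}.$$

Taking $B=I$ gives $\mathbb E\|\widehat Q'-Q\|\le(\log d)^Cd^{(k-1)/2}/\sqrt n$. Next, condition on $\widehat Q'$ and take $B=(\widehat Q'-Q)^\top$, for which $\|B\|_F\le\sqrt d\,\|B\|$. This gives

$$\mathbb E\|(\widehat Q-Q)(\widehat Q'-Q)^\top\|\le(\log d)^Cd^{k/2}/n\longrightarrow0.$$

Finally, $B=Q^\top$ bounds both cross terms by $(\log d)^C\sqrt{d/n}$. Hence $\|\widehat Q\widehat Q'^\top-c^2ww^\top\|\to0$ in probability, and a top singular vector recovers $\pm w$.

### C.3 Tail initialization and tensor iteration

Here $\beta=(\nu-2)/(k-1)<1$, so that $\nu/2-\gamma=\beta/2$. Every batch has size $n=\lceil d^{\gamma+\delta}\rceil$. For a random vector $v$ with mean $m$, define

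$$\rho_{\rm op}=\frac{\|\operatorname{Cov}v\|}{\|m\|^2},\qquad\rho_{\rm tr}=\frac{\operatorname{tr}\operatorname{Cov}v}{\|m\|^2}.$$

**Lemma 9 (Initialization).** *One batch yields a vector $v$ with*

$$|\langle m,w\rangle|\gtrsim\|m\|,\qquad\rho_{\rm op}\to0,\qquad\rho_{\rm tr}\lesssim d^{\beta/2}.\tag{C.2}$$

*Proof.* Since $\ell=1$, there is $\psi_1$ with $|\psi_1|\le1$ for which $g_1(z)=\int\psi_1p_z\,\mathrm d\pi$ is not even. By injectivity of Gaussian smoothing, the odd part $g_{\rm o}$ of $\bar g_1$ is nonzero. It satisfies $|g_{\rm o}(t)|\le C\min(|t|,1)$.

We first show that $\Psi(\lambda)=\mathbb E[|u|\,g_{\rm o}(\lambda T|u|)]$ is nonzero for some $\lambda>0$, where $u\sim\mu$. For real $s$, Fubini's theorem gives

$$\int_0^\infty\Psi(\lambda)\lambda^{-3/2-is}\,\mathrm d\lambda=\mathbb E\big[|u|^{3/2+is}\,T^{1/2+is}\big]\int_0^\infty g_{\rm o}(t)t^{-3/2-is}\,\mathrm dt.$$

The expectation is nonzero near $s=0$, and the last integral is analytic for $|\operatorname{Im}s|<1/2$. If $\Psi\equiv0$, that integral vanishes identically. Fourier uniqueness in the variable $\log t$ then gives $g_{\rm o}\equiv0$, a contradiction.

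Fix such a $\lambda$, put $\theta=\mathbb P(|\xi|>\lambda\sqrt d)\asymp d^{-\nu/2}$, and define

$$v_i=\frac1{n\theta}\sum_{s=1}^n\psi_1(y^s)\,\sigma_i^s\,\mathbf 1\{|x_i^s|>\lambda\sqrt d\}.$$

Then $|m_i|\le1$. By Proposition 1(i) and Assumption 1, $m_i-\mathbb Eg_{\rm o}(\lambda Tu_i)\to0$ uniformly over bounded $u_i$. Uniform integrability gives $d^{-1}\sum_iu_im_i\to\Psi(\lambda)$. Thus $|\langle m,w\rangle|\asymp\|m\|\asymp\sqrt d$.

The variables $\sigma_i\mathbf 1\{|x_i|>\lambda\sqrt d\}$ are orthogonal with second moment $\theta$, so $\operatorname{Cov}v\preceq I/(n\theta)$. Since $1/(n\theta)\lesssim d^{\beta/2}$, (C.2) follows. ∎

Suppose now that $v$ satisfies (C.2). Take independent copies $v^1,\dots,v^{k-1}$ and a fresh $\widehat Q$, and set

$$Y=v^1\otimes\cdots\otimes v^{k-1},\qquad v'=\widehat QY.$$

By Lemma 8, the new mean is

$$m'=c\langle m,w\rangle^{k-1}w+o(\|m\|^{k-1}).$$

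Therefore $\|m'\|\asymp\|m\|^{k-1}$ and $|\langle m',w\rangle|/\|m'\|\to1$.

Since $(\widehat Q-Q)Y$ is centered given $Y$, (C.1) implies

$$\operatorname{Cov}v'\preceq Q(\operatorname{Cov}Y)Q^\top+\frac{k!}n\,\mathbb E\|Y\|^2\,I.$$

By independence, $\mathbb E\|Y\|^2=\|m\|^{2(k-1)}(1+\rho_{\rm tr})^{k-1}$ and

$$\operatorname{Cov}Y=(mm^\top+\operatorname{Cov}v)^{\otimes(k-1)}-(mm^\top)^{\otimes(k-1)}.$$

The latter has operator norm $O(\|m\|^{2(k-1)}\rho_{\rm op})$. Also $\|Q\|_F\lesssim1$, and (C.2) gives $(1+\rho_{\rm tr})^{k-2}/n\lesssim d^{-1-\delta}$. Hence

$$\rho'_{\rm op}\lesssim\rho_{\rm op}+d^{-1-\delta}(1+\rho_{\rm tr}),\qquad\rho'_{\rm tr}\lesssim\rho_{\rm op}+d^{-\delta}(1+\rho_{\rm tr}).$$

The update preserves (C.2), and after $\lceil1/\delta\rceil$ levels we have $\rho_{\rm tr}\to0$. By Chebyshev's inequality, the normalized output has absolute overlap with $w$ tending to one in probability. The recursion is a tree of constant size, so it uses $O(1)$ batches and polynomial time. ∎

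## D Proof of Theorem 6: The Lower Bound

Represent a sample as $X=(a,\sigma,y)$, where $a_i=|x_i|/\sqrt d$. Let $P_u$ be its law given $u$. Let $P_0$ have the same input law and an independent label $y\sim\pi$. Expanding in the signs gives

$$\frac{\mathrm dP_u}{\mathrm dP_0}=p_{\sum_ia_i\sigma_iu_i}(y)=\sum_{S\subseteq[d]}u^S\mathcal L_S,\qquad\mathcal L_S=\sigma^Sc_S(a)(y),\qquad c_S(a)=\mathbb E_\sigma\big[\sigma^Sp_{\sum_ia_i\sigma_i}\big].$$

The functions $\mathcal L_S$ are orthogonal in $L^2(P_0)$, and they are centered for $S\ne\varnothing$. Set $W_j=\sum_{|S|=j}\|\mathcal L_S\|^2$. By exchangeability, $\|\mathcal L_S\|^2=W_{|S|}/\binom d{|S|}$.

### D.1 Reduction to cumulants

The next lemma is a version of the bound of Schramm and Wein (2022), proved in dual form as in Sohn and Wein (2025). The minorization $p_z\ge c_0$ takes the place of additive Gaussian noise.

**Lemma 10 (Cumulant bound).** *Consider any prior on $\{\pm1\}^d$ with $\mathbb Eu_1u_2=0$, and set*

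$$\mathcal K_t=\sum_{S_1,\dots,S_t\ne\varnothing}\operatorname{cum}(u_1u_2,u^{S_1},\dots,u^{S_t})^2\prod_{i=1}^t\|\mathcal L_{S_i}\|^2,$$

*where $\operatorname{cum}$ is the joint cumulant. Every $F$ of sample degree at most $D$ satisfies*

$$\big(\mathbb E[Fu_1u_2]\big)^2\le\mathbb EF^2\sum_{t=1}^D(n/c_0^2)^t\,\mathcal K_t.$$

*Proof.* Write $P_u=c_0P_0+(1-c_0)P'_u$, where $P'_u$ is a probability measure. Draw $X_1^\circ,\dots,X_n^\circ$ from $P_0$, independently of each other and of $u$. Independently for each $s$, let $X_s=X_s^\circ$ with probability $c_0$, and otherwise draw $X_s$ from $P'_u$. The $X_s$ have the required law.

Define

$$K_t=\sum_{S_1,\dots,S_t\ne\varnothing}\operatorname{cum}(u_1u_2,u^{S_1},\dots,u^{S_t})\,\mathcal L_{S_1}\otimes\cdots\otimes\mathcal L_{S_t},\qquad\Lambda=\sum_{\substack{I\subseteq[n]\\1\le|I|\le D}}c_0^{-|I|}K_{|I|}(X_I^\circ).$$

Each $K_t$ is centered in every argument. Hence $\mathbb E\Lambda^2=\sum_{t=1}^D\binom ntc_0^{-2t}\mathcal K_t$. By Cauchy–Schwarz, it suffices to show that $\mathbb E[\Lambda F]=\mathbb E[u_1u_2F]$.

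First take $F=\prod_{s\in A}h_s(X_s)$, where $|A|\le D$ and each $h_s$ is bounded and centered under $P_0$. Put $m_s(u)=\mathbb E_{P_u}h_s=\sum_Su^S\langle\mathcal L_S,h_s\rangle$. Then

$$\mathbb E[F\mid u,X^\circ]=\prod_{s\in A}\big(c_0h_s(X_s^\circ)+m_s(u)\big).$$

Expand this product. By centering, $K_{|I|}(X_I^\circ)$ pairs only with the term that selects $h_s$ exactly for $s\in I$. Cumulants are multilinear, and those of order at least two vanish when an argument is constant. Therefore

$$\mathbb E[\Lambda F]=\sum_{I\subseteq A}\operatorname{cum}\big(u_1u_2,(m_s)_{s\in I}\big)\,\mathbb E\prod_{s\in A\setminus I}m_s=\mathbb E\Big[u_1u_2\prod_{s\in A}m_s\Big]=\mathbb E[u_1u_2F].$$

The middle equality is the moment-cumulant formula, grouped by the block containing $u_1u_2$. Such products span a dense subspace of the square-integrable functions of any $D$ given samples. The identity thus extends to all $F$ of sample degree at most $D$. ∎

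### D.2 Fourier weights

**Lemma 11 (Weight at each level).** *We have $\sum_jW_j\le C$ and $W_j\le C/\binom jk$ for $j\ge k$. For $1\le j<k$,*

$$W_j\lesssim d^{-\beta(k-j)/2}\log d.$$

*Proof. Step 1 (high levels).* Parseval's identity gives $\sum_S\|c_S(a)\|^2\le\sup_z\|p_z\|^2$. Applying it to (T.1) for each set $A$ of size $k$ gives

$$\sum_S\binom{|S|}k\|c_S(a)\|^2\le C\sum_{|A|=k}\prod_{i\in A}a_i^2.$$

The right side has expectation $C\binom dkd^{-k}\le C$. This proves the first two claims.

*Step 2 (low levels, given the magnitudes).* Put

$$\Delta=\Big|\sum_ia_i^2-1\Big|+\Big(\sum_ia_i^4\Big)^{1/2},$$

and suppose $\Delta\le1$. Fix $S$ with $|S|=j<k$, and let $Y=\sum_{i\in S}a_iR_i+\sum_{i\notin S}a_i\sigma_i$. By (T.1), $c_S(a)=(\prod_{i\in S}a_i)\,\mathbb Ep_Y^{(j)}$.

Let $\kappa_l$ be the cumulants of $Y$. The odd ones vanish. Since $a_i^2\le\Delta$, we have

$$|\kappa_2-1|\lesssim\Delta,\qquad|\kappa_l|\lesssim\sum_ia_i^l\le\Delta^{l/2}\quad(l\ge4).$$

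We use the cumulant expansion (Lytova and Pastur, 2009, Proposition 3.1): for a bounded variable $Y_0$ and a function $\varphi$ with bounded derivatives,

$$\mathbb E[Y_0\varphi(Y_0)]=\sum_{l=1}^k\frac{\kappa_l(Y_0)}{(l-1)!}\mathbb E\varphi^{(l-1)}(Y_0)+O\big(\mathbb E|Y_0|^{k+1}\|\varphi^{(k)}\|_\infty\big).$$

Fix a unit vector $e\in L^2(\pi)$ and define $H_m(t)=\mathbb E\langle e,p^{(m)}_{\sqrt tY+\sqrt{1-t}G}\rangle$ for $t\in[0,1]$. Differentiate in $t$, apply the expansion to each summand of $Y$, and integrate by parts in $G$. This gives

$$H_m'(t)=\frac{\kappa_2-1}2H_{m+2}(t)+\sum_{\substack{4\le l\le k\\l\text{ even}}}\frac{\kappa_l\,t^{l/2-1}}{2(l-1)!}H_{m+l}(t)+O\big(\Delta^{(k+1)/2}\big).$$

The functions $H_m$ are bounded, and $H_m(0)=0$ for $1\le m<k$ by the definition of $k$. Downward induction on $m$ yields

$$\sup_t|H_m(t)|\lesssim\Delta^{\lceil(k-m)/2\rceil},\qquad1\le m<k.$$

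Take $m=j$, $t=1$ and the supremum over $e$. Since $\sum_ia_i^2\le2$, we obtain

$$\sum_{|S|=j}\|c_S(a)\|^2\lesssim\Delta^q,\qquad q=2\lceil(k-j)/2\rceil\ge\max(2,k-j).$$

When $\Delta>1$, the same sum is bounded by Step 1. Thus $W_j\lesssim\mathbb E\min(1,\Delta)^q$.

*Step 3 (averaging the magnitudes).* Let $\tau=d^{1-\nu/2}\log d$ and $A_i=a_i^2\mathbf 1\{a_i\le1\}$. Integrating the tail of $\xi$ gives

$$\mathbb P\big(\max_ia_i>1\big)\lesssim\tau,\qquad|d\,\mathbb EA_1-1|\lesssim\tau,\qquad d\,\mathbb EA_1^m\lesssim d^{1-m}+\tau\quad(m\ge2).$$

Rosenthal's inequalities for centered and for nonnegative sums give

$$\mathbb E\Big|\sum_i(A_i-\mathbb EA_i)\Big|^q+\mathbb E\Big(\sum_iA_i^2\Big)^{q/2}\lesssim(d\,\mathbb EA_1^2)^{q/2}+d\,\mathbb EA_1^q\lesssim d^{-q/2}+\tau.$$

Consequently,

$$W_j\lesssim d^{-(k-j)/2}+d^{-(\nu-2)/2}\log d.$$

For $\ell\le j<k$, (4.1) gives $\beta(k-j)\le\min(k-j,\nu-2)$, which proves the claim. The only remaining case is $j=1$ and $\ell=2$, where evenness gives $W_1=0$. ∎

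### D.3 Counting and proof of Theorem 6

Choose $0<\eta<\min\{\beta/12,\ \delta/(6k+2)\}$, and set $D=\lfloor d^\eta\rfloor$ and $J=\lceil d^{2\eta}\rceil$. We show that $|\mathbb E[Fu_1u_2]|\le o(1)(\mathbb EF^2)^{1/2}$, uniformly over $F$ of sample degree at most $D$. Expanding $\mathbb E(F-u_1u_2)^2$ then proves the theorem.

By Jensen's inequality, it suffices to prove this bound conditionally on each value of $\prod_iu_i$. Under either conditional prior, any $d-1$ coordinates are independent uniform signs, and $u^{[d]\setminus S}=\pm u^S$. We apply Lemma 10 to this prior.

The partition formula for cumulants gives

$$|\operatorname{cum}(u_1u_2,u^{S_1},\dots,u^{S_t})|\le\sum_{\mathcal P}(|\mathcal P|-1)!\le(t+1)^t,\tag{D.1}$$

where $\mathcal P$ ranges over partitions of $\{0,\dots,t\}$. Indeed, a partition together with an ordering of the blocks not containing $0$ is encoded by a map $[t]\to\{0,\dots,t\}$.

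*Step 1 (sets of intermediate size).* The prior is invariant under flipping any two coordinates. The cumulant therefore vanishes unless

$$\{1,2\}\,\triangle\,S_1\,\triangle\cdots\triangle\,S_t\in\{\varnothing,[d]\}.$$

Once all but one of the sets are fixed, at most two choices remain for the last one. If its size lies strictly between $J$ and $d-J$, then $\|\mathcal L_S\|^2\le C2^{-J}$. Tuples containing such a set thus contribute at most $2t(t+1)^{2t}C^t2^{-J}$ to $\mathcal K_t$. Their total contribution to the sum in Lemma 10 is at most $e^{O(D\log d)}2^{-J}=o(1)$.

*Step 2 (reduction to small sets).* In the remaining tuples, replace each set of size at least $d-J$ by its complement. This preserves the squared cumulant, and an empty complement contributes zero. A set of size $1\le j\le J$ now carries weight

$$W'_j\Big/\binom dj\le W'_j(J/d)^j,\qquad W'_j=W_j+W_{d-j}.$$

Lemma 11 gives $W_{d-j}\lesssim d^{-k}$, and hence

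$$W'_j\lesssim d^{-\beta(k-j)_+/2}\log d.\tag{D.2}$$

Since $DJ+2<d$ for large $d$, all coordinates appearing in a tuple are independent.

*Step 3 (parity and connectivity).* Let the sets have sizes $j_1,\dots,j_t$, with sum $j_+$. Let $v$ be the number of vertices they cover outside $\{1,2\}$. A nonzero cumulant imposes two constraints.

- Each of these vertices lies in an even number of sets. Hence $v\le j_+/2$.
- The hypergraph with edges $\{1,2\},S_1,\dots,S_t$ is connected, because a cumulant vanishes when its arguments split into two independent groups. Adding the sets in a connected order gives $v\le j_+-t$.

Combining them with weights $\beta$ and $1-\beta$ yields

$$v-j_+\le-\frac{\beta j_+}2-(1-\beta)t.\tag{D.3}$$

For given sizes and given $v$, there are at most $d^v(DJ+2)^{j_+}$ tuples. There are at most $2^{j_+}$ possible values of $v$. Put $R=2J(DJ+2)$, which is at most $d^{6\eta}$ for large $d$. By (D.1) and (D.3), these tuples contribute to $\mathcal K_t$ at most

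$$\Big[(D+1)^2\sum_{j=1}^JW'_j\,R^j\,d^{-\beta j/2-(1-\beta)}\Big]^t.$$

*Step 4 (summation).* Recall that $\gamma=1-\beta+\beta k/2$. By (D.2), each term of the inner sum with $j\le k$ is $O(R^kd^{-\gamma}\log d)$. Since $Rd^{-\beta/2}\to0$, the terms with $j>k$ are dominated by a geometric series of the same order.

For $n\le d^{\gamma-\delta}$, we conclude that

$$\sum_{t=1}^D(n/c_0^2)^t\mathcal K_t\le o(1)+\sum_{t\ge1}\Big(Cd^{-\delta+(6k+2)\eta}\log d\Big)^t\longrightarrow0.$$

Lemma 10 completes the proof. ∎
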